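# A Short Proof of the Leverage Score Sampling Theorems for Stationary Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a time series model is fitted to a subsample chosen by looking at the data, the accuracy of the fit needs its own analysis. Xie, Wang, Bai, Ma and Zhong studied this question for a stable, stationary vector autoregressive (VAR) model. For Gaussian noise, they showed that keeping the observations with a large population leverage score gives a smaller asymptotic covariance than Bernoulli sampling at the same rate. We give a short, self-contained proof of this result, valid for every positive threshold. We also prove the limit theorem behind it, for centered i.i.d. noise with finite variance and any Borel selection rule whose selected regressors have a non-singular second moment. One recursion for one characteristic function replaces both the ergodic theorem and the martingale central limit theorem.

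## 1 INTRODUCTION

A multidimensional stream can deliver observations faster than a model can be updated. The analyst must then discard most of them, and the choice of which to keep determines the accuracy of the fit.

For the VAR model, Xie et al. [14] proposed *leverage score sampling* (LSS), which keeps an observation when its vector of lagged values has a large Mahalanobis norm. Their main result is that, under Gaussian noise, LSS is asymptotically more efficient than Bernoulli or consecutive sampling. It consists of two limit theorems (their Theorems 5.1 and 5.2), a Gaussian calculation (Theorem 5.3) and the resulting comparison (Corollary 5.4).

This note proves all four statements under their original hypotheses. One misprinted sign is corrected in Remark 1.

**Challenges:** The difficulty lies in the limit theorem. The estimation error is an inverse Gram matrix times a score, and both are sums of dependent terms. The selection region is an arbitrary Borel set, so the terms need not be continuous in the data. The noise has only two moments, so the Gram matrix need not have a variance.

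**Prior Work:** The standard argument for such estimators treats the two sums separately. It establishes ergodicity, applies the ergodic theorem to the Gram matrix, applies the *martingale central limit theorem* [1, 7, 4] to projections of the score, and combines the limits. The work is inside the quoted theorems. The usual proof of the martingale theorem needs a further law of large numbers, for the conditional variances, and a stopping argument to control their sum. Another textbook route approximates the score by finitely dependent sequences and uses a central limit theorem for those, proved by blocking [3].

For *sampled time series*, Xie, Bai and Ma [12] extended the limit theorem of [14] to randomized rules and martingale difference noise. We borrow their sampling functions but keep the i.i.d. noise of [14]. Other leverage-based schemes are studied in [6, 13]. The proofs of [12, 14] are in supplements that we have not consulted, so our comparison is with the standard arguments just described.

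The *ingredients* of our proof are classical. Approximate evolution equations for the characteristic function of a dependent sum appear in Rosén [10]. Stepping back several lags to gain independence is familiar from the Lindeberg method for dependent variables [9, 5]. A recent expansion of the characteristic function over blocks, combined with the ergodic theorem, appears in [8]. The truncated Gaussian moment formula is due to Tallis [11], and whitening is already built into the statement of Theorem 5.3 of [14]. We prove the Gaussian formula for completeness and claim no novelty for it.

**Paper Contributions:** The simplification is to place the score and the Gram matrix in the same exponential. This exponential has modulus one and changes slowly in time, so it is nearly uncorrelated with any fixed bounded function of the last few innovations.

1. One error estimate gives the joint limit of the two sums. The proof takes about a page and quotes no law of large numbers and no central limit theorem, even for independent variables. It uses no ergodicity, conditional variances, stopping times or blocks.
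2. Under Gaussian noise, Tallis's formula gives the comparison with an exact ratio for every threshold $r>0$. The sufficient condition given in [14] is that $r^2$ exceeds the number of regressors.

## 2 BACKGROUND

### 2.1 Notation

A prime denotes transposition, $\operatorname{vec}$ stacks columns, $\otimes$ is the Kronecker product, and $\|\cdot\|$ is the Euclidean norm. For symmetric matrices, $\Sigma_1\prec\Sigma_2$ means that $\Sigma_2-\Sigma_1$ is positive definite. The imaginary unit is $\mathrm i$, and $\chi_m^2$ is a chi-squared variable with $m$ degrees of freedom.

### 2.2 Vector Autoregressive Model

Throughout, $(\mathbf e_t)_{t\in\mathbb Z}$ is i.i.d. in $\mathbb R^K$ with mean zero and finite non-singular covariance $\Psi$, and $(\mathbf y_t)$ is the stationary solution of

$$\mathbf y_t=\sum_{j=1}^p\Phi_j\mathbf y_{t-j}+\mathbf e_t .$$

The model is stable: $\det(I_K-\sum_j\Phi_jz^j)\ne0$ for complex $|z|\le1$. Hence $\mathbf y_t=\sum_{j\ge0}\Theta_j\mathbf e_{t-j}$ with absolutely summable matrices $\Theta_j$ [3, Theorem 11.3.1].

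Put $m=Kp$, $\mathbf x_t=(\mathbf y_{t-1}',\dots,\mathbf y_{t-p}')'$ and $\mathbf B=[\Phi_1,\dots,\Phi_p]'$, so that

$$\mathbf y_t'=\mathbf x_t'\mathbf B+\mathbf e_t'. \tag{1}$$

As in [14], $\Gamma=\mathbb E[\mathbf x_t\mathbf x_t']$ is assumed non-singular.

### 2.3 Standard Facts

Besides dominated convergence, we use three facts from a first course in measure-theoretic probability [2].

**(F1) Continuity theorem.** If the characteristic functions of random vectors $X_T$ converge pointwise to that of $X$, then $X_T\xrightarrow{d}X$.

**(F2) Continuous mapping.** If $X_T\xrightarrow{d}X$ and a Borel map $F$ is almost surely continuous at $X$, then $F(X_T)\xrightarrow{d}F(X)$.

**(F3) Approximation.** An integrable, mean-zero, complex function of a random sequence can be approximated in $L^1$ by bounded, mean-zero functions of finitely many coordinates.

To obtain (F3), approximate by a simple function. Then approximate each of its level sets, in probability, by an event in the generating algebra of events that involve finitely many coordinates. Subtracting the mean at most doubles the error.

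## 3 LEVERAGE SCORE SAMPLING FOR THE VAR MODEL

Following [12], fix a Borel function $s:\mathbb R^m\to[0,1]$. Let $(U_t)_{t\in\mathbb Z}$ be i.i.d. uniform on $(0,1)$ and independent of the noise. Time $t$ is selected when $U_t\le s(\mathbf x_t)$. Writing

$$\mathbf w_t=1_{\{U_t\le s(\mathbf x_t)\}}\,\mathbf x_t,$$

the least squares estimator on the selected times up to $T$ is

$$\hat{\mathbf B}=\Big(\sum_{t=1}^T\mathbf w_t\mathbf w_t'\Big)^{-1}\sum_{t=1}^T\mathbf w_t\mathbf y_t'. \tag{2}$$

It may be defined arbitrarily when the inverse does not exist.

The choice $s\equiv q$ is Bernoulli sampling at rate $q$. The choice $s=1_{\mathcal E}$, for a Borel set $\mathcal E$, selects the times with $\mathbf x_t\in\mathcal E$. For such a set, put

$$Q(\mathcal E)=\Pr(\mathbf x_t\in\mathcal E),\qquad \Gamma(\mathcal E)=\mathbb E[1_{\{\mathbf x_t\in\mathcal E\}}\mathbf x_t\mathbf x_t'].$$

LSS with threshold $r\ge0$ uses

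$$\mathcal E_r=\{\mathbf x:\mathbf x'\Gamma^{-1}\mathbf x>r^2\}=\Gamma^{1/2}\{\mathbf z:\|\mathbf z\|>r\}.$$

As in the theorems of [14], this region is defined by the true $\Gamma$ rather than a pilot estimate. Finally, consecutive sampling at rate $q$ selects all times $1\le t\le qT$.

## 4 THEORETICAL JUSTIFICATION

We first state the limit law, then specialize it to the two naive schemes, and then compare covariances. Complete proofs are in the Supplementary Material below.

**Theorem 4.1.** *In the model of Section 2.2, suppose that $G=\mathbb E[s(\mathbf x_t)\mathbf x_t\mathbf x_t']$ is non-singular. Then, as $T\to\infty$,*

$$\sqrt T\operatorname{vec}(\hat{\mathbf B}-\mathbf B)\xrightarrow{d}N(\mathbf 0,\Psi\otimes G^{-1}).$$

*In particular, selection by a Borel set $\mathcal E$ with $\Gamma(\mathcal E)$ non-singular has limiting covariance $\Psi\otimes\Gamma(\mathcal E)^{-1}$.*

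The naive schemes share a single limit.

**Theorem 4.2.** *In the same model, under Bernoulli or consecutive sampling at rate $q\in(0,1)$,*

$$\sqrt T\operatorname{vec}(\hat{\mathbf B}-\mathbf B)\xrightarrow{d}N(\mathbf 0,q^{-1}\Psi\otimes\Gamma^{-1}).$$

At equal sampling rates, the question is therefore how $\Gamma(\mathcal E_r)$ compares with $Q(\mathcal E_r)\Gamma$. Define

$$Q(m,r)=\Pr(\chi_m^2>r^2),\qquad \tau(m,r)=\frac1m\,\mathbb E[\chi_m^21_{\{\chi_m^2>r^2\}}].$$

The second quantity is called $T(m,r)$ in [14].

**Theorem 4.3.** *Suppose in addition that the noise is Gaussian. Let $r\ge0$, and let $\lambda_{\min}$ be the smallest eigenvalue of $\Gamma$.*

*(a) The sampling rate is $Q(\mathcal E_r)=Q(m,r)$.*

*(b) We have $\Gamma(\mathcal E_r)=\tau(m,r)\Gamma$ and $\tau(m,r)=Q(m+2,r)$. The smallest eigenvalue of $\Gamma(\mathcal E_r)-Q(\mathcal E_r)\Gamma$ is*

$$\lambda_{\min}\,[\tau(m,r)-Q(m,r)],$$

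*and it is positive whenever $r>0$.*

**Corollary 4.4.** *Under Gaussian noise, for every $r>0$, LSS has a strictly smaller limiting covariance than Bernoulli or consecutive sampling at the same rate $q=Q(m,r)$:*

$$\Psi\otimes\Gamma(\mathcal E_r)^{-1}=\frac{Q(m,r)}{Q(m+2,r)}\;q^{-1}\Psi\otimes\Gamma^{-1}\;\prec\;q^{-1}\Psi\otimes\Gamma^{-1}.$$

**Remark 1.** The version of [14] that we follow prints the matrix in Theorem 5.3(b) as $Q(\mathcal E_r)\Gamma-\Gamma(\mathcal E_r)$. This is a sign misprint, since that matrix is negative definite for $r>0$. The order used above is the one required by relation (18) and Corollary 5.4 of [14].

## 5 CONCLUSION

For a stable, stationary Gaussian VAR model, the advantage of LSS follows from a scalar recursion and a change of basis. The recursion does not use normality. It is the textbook characteristic function proof of the central limit theorem with one extra error term, which accounts for all the temporal dependence. We do not address estimated selection regions or the covariance comparison under non-Gaussian noise.

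## SUPPLEMENTARY MATERIAL

### A.1 Proof of Theorem 4.1

Put

$$M_T=\frac1{\sqrt T}\sum_{t=1}^T\mathbf w_t\mathbf e_t',\qquad G_T=\frac1T\sum_{t=1}^T\mathbf w_t\mathbf w_t'.$$

By (1) and (2), $\sqrt T(\hat{\mathbf B}-\mathbf B)=G_T^{-1}M_T$ whenever $G_T$ is invertible. It suffices to show that

$$(M_T,G_T)\xrightarrow{d}(M,G),\qquad \operatorname{vec}M\sim N(\mathbf 0,\Psi\otimes G). \tag{3}$$

Indeed, $G_T$ is then invertible with probability tending to one. By (F2), the limit in the theorem is $(I_K\otimes G^{-1})\operatorname{vec}M$, whose covariance is $\Psi\otimes G^{-1}$.

**The characteristic function.** Fix real matrices $A$ and $C$ of sizes $m\times K$ and $m\times m$. Define

$$d_t=\mathbf w_t'A\mathbf e_t,\qquad g_t=\mathbf w_t'C\mathbf w_t,\qquad u_t=\frac{d_t}{\sqrt T}+\frac{g_t}T,\qquad Z_t=e^{\mathrm i(u_1+\dots+u_t)},$$

with $Z_t=1$ for $t\le0$. Both $u_t$ and $Z_t$ depend on $T$, and $\mathbb EZ_T$ is the characteristic function of $(M_T,G_T)$ at $(A,C)$.

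The variables $\xi_t=(\mathbf e_t,U_t)$ are i.i.d. The pair $(d_t,g_t)$ is a fixed function of $(\xi_t,\xi_{t-1},\dots)$, and $\mathbf e_t$ is independent of $(\mathbf w_t,Z_{t-1})$. This independence gives $\mathbb E[Z_{t-1}d_t]=0$. Since $d_t=\operatorname{vec}(A)'(\mathbf e_t\otimes\mathbf w_t)$ and $\mathbb E[\mathbf w_t\mathbf w_t']=G$, it also shows that $h_t=\mathrm ig_t-d_t^2/2$ is integrable, with mean

$$c=\mathrm i\operatorname{tr}(C'G)-\tfrac12\operatorname{vec}(A)'(\Psi\otimes G)\operatorname{vec}(A).$$

The characteristic function of $(M,G)$ at $(A,C)$ is $e^c$. By (F1), it remains to prove that $\mathbb EZ_T\to e^c$.

**The recursion.** Put $h_{t,T}=T(e^{\mathrm iu_t}-1-\mathrm id_t/\sqrt T)$. For real $a$ and $b$,

$$e^{\mathrm i(a+b)}-1-\mathrm ia=e^{\mathrm ia}(e^{\mathrm ib}-1)+(e^{\mathrm ia}-1-\mathrm ia).$$

Taking $a=d_0/\sqrt T$ and $b=g_0/T$ shows that $h_{0,T}\to h_0$ pointwise and that $|h_{0,T}|\le|g_0|+d_0^2/2$. Hence $h_{0,T}\to h_0$ in $L^1$.

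For $1\le t\le T$, take expectations in $Z_t=Z_{t-1}(1+\mathrm id_t/\sqrt T+h_{t,T}/T)$. This gives

$$\mathbb EZ_t=\Big(1+\frac cT\Big)\mathbb EZ_{t-1}+\frac{R_t}T,\qquad R_t=\mathbb E[Z_{t-1}(h_{t,T}-c)].$$

Iterating from $Z_0=1$, and using $|1+c/T|^j\le e^{|c|}$ for $0\le j\le T$, we obtain

$$\Big|\mathbb EZ_T-\Big(1+\frac cT\Big)^T\Big|\le e^{|c|}\max_{1\le t\le T}|R_t|. \tag{4}$$

**The error.** Let $\varepsilon>0$. By (F3), there are $k\ge1$ and a bounded Borel function $f$, neither depending on $T$, such that $f_t=f(\xi_t,\dots,\xi_{t-k+1})$ satisfies

$$\mathbb Ef_0=0,\qquad \mathbb E|h_0-c-f_0|<\varepsilon.$$

Since $f_t$ is independent of $Z_{t-k}$, we have $\mathbb E[Z_{t-k}f_t]=0$. Therefore

$$R_t=\mathbb E[Z_{t-1}(h_{t,T}-c-f_t)]+\mathbb E[(Z_{t-1}-Z_{t-k})f_t].$$

For every integer $j$, we have $|Z_j|=1$ and $|Z_j-Z_{j-1}|\le|u_j|$. So, by stationarity,

$$\max_{1\le t\le T}|R_t|\le\mathbb E|h_{0,T}-c-f_0|+k\,\sup|f|\;\mathbb E|u_0|.$$

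As $T\to\infty$, the first term tends to $\mathbb E|h_0-c-f_0|<\varepsilon$ and the second tends to zero. Since $\varepsilon$ was arbitrary, $\max_t|R_t|\to0$. Now (4) gives $\mathbb EZ_T\to e^c$, which proves (3). ∎

### A.2 Proof of Theorem 4.2

For Bernoulli sampling, apply Theorem 4.1 with $s\equiv q$, so that $G=q\Gamma$. For consecutive sampling, apply it with $s\equiv1$ and sample size $n=\lfloor qT\rfloor$, and note that $T/n\to q^{-1}$. ∎

### A.3 Proof of Theorem 4.3

The vector $\mathbf x_t$ is a mean-square limit of linear combinations of the Gaussian noise, so $\mathbf x_t\sim N(\mathbf 0,\Gamma)$.

Take any $\mathbf a$ with $\mathbf a'\Gamma\mathbf a=1$. Complete it to an orthonormal basis for the inner product defined by $\Gamma$, and let $W$ have these vectors as columns, with $\mathbf a$ first. Then $W'\Gamma W=I_m$, so $WW'=\Gamma^{-1}$. Thus $\mathbf z=W'\mathbf x_t$ is standard normal, with

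$$z_1=\mathbf a'\mathbf x_t,\qquad\|\mathbf z\|^2=\mathbf x_t'\Gamma^{-1}\mathbf x_t.$$

This proves (a). The coordinates of $\mathbf z$ are exchangeable, so

$$\mathbf a'\Gamma(\mathcal E_r)\mathbf a=\mathbb E[z_1^21_{\{\|\mathbf z\|>r\}}]=\frac1m\mathbb E[\|\mathbf z\|^21_{\{\|\mathbf z\|>r\}}]=\tau(m,r).$$

By scaling, the symmetric matrices $\Gamma(\mathcal E_r)$ and $\tau(m,r)\Gamma$ have the same quadratic form. Hence they are equal.

The $\chi_m^2$ density is proportional to $v^{m/2-1}e^{-v/2}$ and has mean $m$. Multiplying it by $v/m$ therefore gives the $\chi_{m+2}^2$ density, so $\tau(m,r)=Q(m+2,r)$. With $\chi_2^2$ independent of $\chi_m^2$, it follows that

$$\tau(m,r)-Q(m,r)=\Pr(\chi_m^2\le r^2<\chi_m^2+\chi_2^2).$$

This is zero for $r=0$ and positive for $r>0$. The matrix $\Gamma(\mathcal E_r)-Q(\mathcal E_r)\Gamma$ equals this non-negative number times $\Gamma$, which proves (b). ∎

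### A.4 Proof of Corollary 4.4

By Theorem 4.3, $\Gamma(\mathcal E_r)=Q(m+2,r)\Gamma$ with $Q(m+2,r)>q$ and $q\in(0,1)$. Thus Theorems 4.1 and 4.2 apply. Their limiting covariances are $Q(m+2,r)^{-1}$ and $q^{-1}$ times the positive definite matrix $\Psi\otimes\Gamma^{-1}$, and the first factor is strictly smaller. ∎
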